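\documentclass[a4paper]{article}
\usepackage[a4paper,margin=1.2in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Hs}{H^\sharp}
\newcommand{\Js}{J^\sharp}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cov}{\widehat{\mathrm{cov}}}

\begin{document}

\title{A Five-Parameter Surrogate Density\\ for ICA with Arbitrary Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fastICA method replaces the density of projected data by a maximum entropy surrogate, and this can move the optimum away from the true sources. We show that the problem disappears if the surrogate is a Gaussian density multiplied by the exponential of a sinusoid, with the frequency fitted to the data. The resulting surrogate entropy satisfies the entropy power inequality, with the same equality cases as Shannon entropy. Consequently, maximum likelihood in one fixed five-parameter family is consistent for every identifiable ICA model with non-discrete sources of finite variance, however poorly the family fits. The rate is $n^{-1/2}$ under eight moments, and the first component can be recovered in dimension $o(n)$. Conversely, every fixed finite set of nonlinearities fails for some sources, as does every parametric family that is regular at its best fit to the Gaussian.
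\end{abstract}

\section{Introduction}\label{secIntro}

Independent Component Analysis (ICA) recovers independent sources from linear mixtures of them. Minimising the entropy of a projection achieves this because of the entropy power inequality: a standardised mixture has at least as much entropy as the least entropic of its ingredients \citep{donoho,huber}. Entropy is awkward to estimate, so the fastICA method \citep{hyv98,hyv99} computes the averages of a few fixed nonlinearities and works with the density of largest entropy that has these averages.

\citet{isv} argued that this substitution, and not the later approximations, is where fastICA loses accuracy. For Gaussian data with parallel bands removed, they found that the surrogate entropy is minimised in a wrong direction. Spurious solutions for bimodal sources had been reported by \citet{wei}. \citet{isv} close by asking whether another surrogate density could repair the method, and whether one can tell in advance when it will work.

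There is reason to expect a negative answer. Choosing a surrogate amounts to choosing a parametric model for the sources, as in \citet{phamgarat}, and a misspecified likelihood can have its global maximum at a wrong unmixing matrix \citep{cardoso}. \citet{cb06} regard models of fixed dimension as subject to this inconsistency, and let the dimension grow with the sample size. In Section~\ref{secFixed} we confirm this view for all exponential families containing the Gaussians and for all regular parametric families.

Our main result is that a suitable family nevertheless exists. It is
\begin{equation}\label{eqFamily}
 f_0(x)=A\exp\bigl(\kappa x+\zeta x^2+\alpha\cos\omega x+\beta\sin\omega x\bigr),
 \qquad 0<\omega\le\Omega,
\end{equation}
where $A$ normalises the density and $\Omega>0$ is any fixed number. For given $\omega$ this is the fastICA surrogate for the nonlinearities $\cos\omega x$ and $\sin\omega x$. The only change is that $\omega$ is fitted too. Let $\Hs[Y]$ be the infimum of $-\Ex\log f_0(Y)$ over the family. We prove in Theorem~\ref{thmEPI} that independent, standardised, non-discrete sources satisfy
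\[
 \exp\Bigl(2\Hs\Bigl[\sum_j a_jS_j\Bigr]\Bigr)\ \ge\ \sum_j a_j^2\exp\bigl(2\Hs[S_j]\bigr)
 \qquad\text{whenever }\sum_j a_j^2=1,
\]
and that a proper mixture gives equality only if all sources in it are Gaussian. Thus $\Hs$ may be far from the true entropy and still be minimised only at the sources. We deduce that the deflation, parallel and maximum likelihood estimators are consistent (Theorem~\ref{thmConsistent}), that they converge at rate $n^{-1/2}$ with no further non-degeneracy condition (Theorem~\ref{thmRate}), and that the dimension may be as large as $o(n)$ (Theorem~\ref{thmHigh}). These results concern global optimisers. Apart from the example in Section~\ref{secExample}, we make no claim about local optima.

Several nonparametric methods are already consistent under comparably weak assumptions. They use characteristic functions \citep{ek,cb05}, log-concave maximum likelihood \citep{sy}, or the Wasserstein distance to the Gaussian \citep{jbb,lah}. The closest of these is \citet{sy}, where the likelihood may also be misspecified but the model is infinite-dimensional. We know of no earlier finite-dimensional model with this property. The idea of selecting the tightest of several maximum entropy bounds is due to \citet{li}, who use a fixed finite list of nonlinearities, and polynomial surrogates were used by \citet{erdogmus}. Nonlinearities derived from the characteristic function appear in \citet{kumar} and \citet{watts}. Two further precedents for our proof are the Fourier metrics of \citet{gtw}, where a supremum over frequencies also absorbs the rescaling of summands, and the polynomial analogues of Stam's inequality in \citet{kagan}.

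Section~\ref{secEntropy} collects facts about entropy and Section~\ref{secMethod} defines the method. Its properties are proved in Section~\ref{secProofs}, and Section~\ref{secFixed} shows that fixed surrogates cannot share them. We return to banded data in Section~\ref{secExample} and end with open questions in Section~\ref{secConclusion}.

\section{Entropy and Surrogate Entropy}\label{secEntropy}

A random variable is \emph{standardised} if it has mean zero and variance one. Throughout, $Z$ is standard Gaussian, with density $\varphi$ and entropy $\eta=\frac12\log(2\pi e)$. The entropy of a standardised $Y$ with density $f$ is $H[Y]=H[f]=-\int f\log f$, and $H[Y]=-\infty$ if there is no density. Its negentropy is $J[Y]=\eta-H[Y]$. We use four classical facts about standardised variables \citep{stam,cs,cover}.
\begin{enumerate}
\item[(E1)] If $\int e^{P}\le1$, then $-\Ex P(Y)\ge H[Y]$.
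\item[(E2)] Let $Y_1,\dots,Y_p$ be independent with finite entropies, let $p\ge2$, and let $a_1,\dots,a_p$ be non-zero with $\sum a_j^2=1$. Then $e^{2H[\sum a_jY_j]}\ge\sum a_j^2e^{2H[Y_j]}$, with equality only if every $Y_j$ is Gaussian.
\item[(E3)] The Fisher information satisfies $\int (f')^2/f\ge e^{2J[f]}$.
\item[(E4)] $H$ is upper semicontinuous under weak convergence of standardised laws to a standardised law.
\end{enumerate}

Given nonlinearities $G_1,\dots,G_I$, let $\U$ be the span of $1,x,x^2,G_1,\dots,G_I$. The fastICA surrogate for $Y$ is a density $f_0$ such that $\log f_0\in\U$ and $\int f_0\,G=\Ex G(Y)$ for all $G\in\U$. If it exists, then (E1) applied to $f_0$ gives
\begin{equation}\label{eqDual}
 H[f_0]=\inf\Bigl\{-\Ex P(Y):\ P\in\U,\ \int e^P\le1\Bigr\}.
\end{equation}
We take the right-hand side as the definition of the surrogate entropy. It is minus the expected log-likelihood of the best fit to $Y$, and it depends on $Y$ only through the numbers $\Ex G_i(Y)$.

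\section{The Method with a Fitted Frequency}\label{secMethod}

It costs nothing to allow several harmonics. Fix $\Omega>0$ and an integer $L\ge1$, and put $q=2L+2$. The family~\eqref{eqFamily} is the case $L=1$. For $\omega>0$ let
\[
 \U_\omega=\operatorname{span}\{1,\ x,\ x^2,\ \cos j\omega x,\ \sin j\omega x:\ 1\le j\le L\},
\]
and let $\U_0$ be the space of polynomials of degree at most $q$. These spaces have the property that
\begin{equation}\label{eqInvariance}
 P\in\U_\omega\quad\Longrightarrow\quad P(a\,\cdot+y)\in\U_{|a|\omega}
 \qquad\text{for all }a,y\in\R.
\end{equation}
Call $(\omega,P)$ \emph{admissible} if $0\le\omega\le\Omega$, $P\in\U_\omega$ and $\int e^P\le1$. Integrability forces $P(x)\le C-cx^2$ for some $c,C>0$ depending on $P$. Write $h_\omega[Y]$ for the right-hand side of~\eqref{eqDual} with $\U=\U_\omega$, and define
\[
 \Hs[Y]=\inf_{0\le\omega\le\Omega}h_\omega[Y],\qquad \Js[Y]=\eta-\Hs[Y].
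\]
Taking $P=\log\varphi$ and using (E1), we have $0\le\Js\le J$. The endpoint $\omega=0$ is included so that the infimum is attained. The proof of Proposition~\ref{propContinuity} shows that it does not change the value.

Let $\M$ be the set of standardised laws that are \emph{non-discrete}, meaning that the support has an accumulation point in $\R$. No density is required. The support of an independent sum contains a translate of the support of each summand, so standardised mixtures of independent variables with laws in $\M$ again have laws in $\M$. Discrete sources are treated in Remark~\ref{remDiscrete}.

\begin{assumption}\label{assModel}
The $n$ observations are independent copies of an invertible affine image of $S=(S_1,\dots,S_p)^\top$, where the $S_j$ are independent and have laws in $\M$.
\end{assumption}

Choose closed sets $\Omega_n\subset[0,\Omega]$ such that every point of $[0,\Omega]$ is the limit of a sequence $\omega_n\in\Omega_n$. One may take the whole interval, or a grid whose mesh tends to zero arbitrarily slowly. For a standardised vector $y\in\R^n$, identified with its empirical law, put
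\[
 \hat J(y)=\eta-\inf_{\omega\in\Omega_n}h_\omega[y].
\]
Centre and whiten the data to get $D\in\R^{n\times p}$ with $n^{-1}D^\top D=\Id$. We consider three estimators.
\begin{enumerate}
\item[i.] \emph{Deflation:} maximise $\hat J(Dw)$ over unit vectors $w$ orthogonal to the loadings already found.
\item[ii.] \emph{Parallel:} maximise $\sum_k\hat J(Dw_k)$ over orthogonal matrices $W$ with rows $w_k$.
\item[iii.] \emph{Likelihood:} maximise $\log|\det W|+\sum_k\hat J(Dw_k)$ over matrices with rows of unit length.
\end{enumerate}
For $L=1$ and $\Omega_n=[0,\Omega]$, the third is maximum likelihood for the whitened data with source densities from the closure of the family~\eqref{eqFamily}.

Unlike the spacing estimator of \citet{lm}, the contrast needs no sorting. Each frequency requires $2L$ sample averages, followed by a convex problem whose size does not depend on $n$. For $\omega>0$ the quadratic part of $P$ has the same average in every direction. Hence the first-order condition for the first loading is the usual fastICA equation, with the fitted trigonometric polynomial as nonlinearity.

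We measure errors in the coordinates of the sources. Let $S^{(1)},\dots,S^{(n)}$ be the unobserved source vectors, with sample mean $\bar S$ and sample covariance $\hat\Sigma$. The entries of $Dw$ are $b^\top(S^{(i)}-\bar S)$ for a \emph{gain vector} $b$ with $b^\top\hat\Sigma b=1$. Orthogonal loadings correspond to $\hat\Sigma$-orthogonal gain vectors. For any $b\ne0$ we write $\hat J_n(b)$ for the contrast of the standardised sample of $b^\top S$. Source $j$ is recovered when $b$ is close to $\pm e_j$, where $e_j$ is the $j$th coordinate vector.

\section{Properties of the Method}\label{secProofs}

We first show that the surrogate exists and that its entropy depends continuously on the law. We then prove the entropy power inequality, and finally pass to samples.

\subsection{Existence and continuity}

The space $\U_1$ is the solution space of a linear differential equation of order $q+1$ with constant coefficients. So for $0\le k\le q$ it contains a unique function $u_k(x)=x^k+O(x^{q+1})$. Put $u_{\omega,k}(x)=\omega^{-k}u_k(\omega x)$ and $u_{0,k}(x)=x^k$. These functions are analytic in $(\omega,x)$ and form a basis of $\U_\omega$. We write $\|P\|$ for the largest absolute coefficient of $P$ in this basis. Convergence of pairs $(\omega,P)$ means convergence of $\omega$ and of the coefficients.

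For $k\le2$ we have $u_k(x)=x^k$. For $k\ge3$ and $r\le2$, the function $u_k^{(r)}(z)/z^{k-r}$ is bounded and has a bounded derivative, because $u_k$ is a quadratic plus a trigonometric polynomial. Hence, with $C$ depending only on $L$,
\begin{equation}\label{eqBounds}
 |P^{(r)}(x)|\le C\|P\|(1+|x|)^{q-r}\quad(r=0,1,2),
 \qquad |\partial_\omega u_{\omega,k}'(x)|\le C|x|^k.
\end{equation}
By the case $r=1$, we have $P\ge P(x)-1$ on an interval around $x$ whose length is a fixed multiple of $(1+\|P\|)^{-1}(1+|x|)^{-q}$. Every admissible pair therefore satisfies
\begin{equation}\label{eqUpper}
 P(x)\le C+\log(1+\|P\|)+q\log(1+|x|).
\end{equation}

\begin{lemma}\label{lemCompact}
Let $Y_n$ be standardised and converge weakly to $Y$ with law in $\M$. Let $(\omega_n,P_n)$ be admissible, with $\Ex P_n(Y_n)$ bounded below. Then $\|P_n\|$ is bounded. If $(\omega_n,P_n)\to(\omega,P)$, then $(\omega,P)$ is admissible and $\limsup\Ex P_n(Y_n)\le\Ex P(Y)$.
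\end{lemma}

\begin{proof}
By Skorokhod's theorem we may assume that $Y_n\to Y$ almost surely. The variables $\log(1+|Y_n|)$ are uniformly integrable. So the second assertion follows from Fatou's lemma, applied to $e^{P_n}$ and, using~\eqref{eqUpper}, to $-P_n(Y_n)$.

Suppose that $\|P_n\|\to\infty$ along a subsequence. Passing to a further subsequence, $(\omega_n,P_n/\|P_n\|)$ converges to a pair $(\omega,Q)$ with $\|Q\|=1$. Dividing~\eqref{eqUpper} by $\|P_n\|$ gives $Q\le0$, and Fatou's lemma gives $\Ex Q(Y)\ge\limsup\Ex P_n(Y_n)/\|P_n\|\ge0$. Thus the non-zero analytic function $Q$ vanishes on the support of $Y$. This is impossible, as the support has an accumulation point.
\end{proof}

Taking $Y_n=Y$ shows that the infima defining $h_\omega[Y]$ and $\Hs[Y]$ are attained for every law in $\M$. We call a pair attaining $\Hs[Y]$ \emph{optimal}. By the lemma, the optimal pairs form a compact set.

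\begin{proposition}\label{propContinuity}
Let $Y_n$ be standardised and converge weakly to $Y$ with law in $\M$. Then
\[
 \inf_{\omega\in\Omega_n}h_\omega[Y_n]\longrightarrow\Hs[Y].
\]
For large $n$ the infimum is attained, and the pairs attaining it approach the set of optimal pairs for $Y$. In particular, $\Js$ is weakly continuous on $\M$.
\end{proposition}

\begin{proof}
Lemma~\ref{lemCompact} shows that, for large $n$, the admissible pairs with $\Ex P(Y_n)\ge-\eta$ lie in one bounded set. Hence the infimum is attained, by Fatou's lemma as above, and its lower limit is at least $\Hs[Y]$. It remains to bound the upper limit. The statement about optimal pairs then also follows from the lemma.

We first show that $\Hs[Y]$ is approached by pairs with $\omega>0$. Suppose that $(0,P)$ is optimal, with $P$ of degree $2l+2$. If $l=0$, then $P$ lies in every $\U_\omega$. Otherwise $\Ex|Y|^{2l+2}<\infty$, since $\Ex P(Y)$ is finite. Use the basis $u_{\omega,k}$ constructed with $l$ harmonics in place of $L$, and let $P_\omega\in\U_\omega$ have the same coefficients as $P$. For this basis $u_{2l+2}''$ is a positive multiple of $(1-\cos x)^l$. Writing $m=\min(|x|,1/\omega)$, we get
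\[
 u_{\omega,2l+2}(x)\ge c\,x^2m^{2l},\qquad |u_{\omega,k}(x)|\le Cx^2m^{k-2}\quad(k\ge2).
\]
The leading coefficient of $P$ is negative, so $P_\omega(x)\le C'-x^2$ for all small $\omega$. Dominated convergence now gives $\int e^{P_\omega}\to\int e^P$ and $\Ex P_\omega(Y)\to\Ex P(Y)$ as $\omega\to0$. Normalising $e^{P_\omega}$ proves the claim.

Now let $(\omega,P)$ be admissible with $\omega>0$. Take $\omega_n\in\Omega_n$ tending to $\omega$, and let $P_n$ be $P$ with $\omega_n$ in place of $\omega$ inside the sines and cosines. Then $P_n\to P$ locally uniformly, $\int e^{P_n}\to\int e^P$ and $|P_n(x)|\le C(1+x^2)$. The variables $Y_n^2$ are uniformly integrable because $\Ex Y_n^2=\Ex Y^2$. So $\Ex P_n(Y_n)\to\Ex P(Y)$, and after normalising $e^{P_n}$ we obtain $\limsup h_{\omega_n}[Y_n]\le-\Ex P(Y)$.
\end{proof}

\subsection{The entropy power inequality}

The next lemma replaces moment matching, which can fail at $\omega=0$, by an inequality that always holds.

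\begin{lemma}\label{lemReplace}
Let $Y$ have law in $\M$, let $P$ attain $h_\omega[Y]$, and let $Y^\ast$ have density $e^P$. If $Q\in\U_\omega$ and $e^{P+\varepsilon Q}$ is integrable for some $\varepsilon>0$, then
\begin{equation}\label{eqReplace}
 \Ex Q(Y)\le\Ex Q(Y^\ast).
\end{equation}
This applies to every $Q\in\U_\omega$ that is bounded above. Moreover, $Y^\ast$ is standardised and $H[Y^\ast]=h_\omega[Y]$.
\end{lemma}

\begin{proof}
Optimality forces $\int e^P=1$. Since $P+\varepsilon Q$ is bounded above and $\Ex P(Y)$ is finite, $\Ex Q(Y)$ is defined in $[-\infty,\infty)$. For $0<t\le\varepsilon$, comparing $e^P$ with the density proportional to $e^{P+tQ}$ gives
\[
 t\,\Ex Q(Y)\le\log\Ex e^{tQ(Y^\ast)}\le\Ex e^{tQ(Y^\ast)}-1.
\]
As $t\downarrow0$, the function $(e^{tQ}-1)/t$ decreases to $Q$, and~\eqref{eqReplace} follows. Because $P\le C-cx^2$, we may take $Q=\pm x$, $\pm x^2$ and $\pm P$. This gives the last assertion.
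\end{proof}

\begin{proposition}\label{propFaithful}
Let $Y$ have law in $\M$. Then
\[
 \Js[Y]\ge\frac12\max_{0\le t\le L\Omega}\bigl|\Ex e^{itY}-e^{-t^2/2}\bigr|^2,
\]
and $\Js[Y]=0$ if and only if $Y$ is Gaussian. Also, $\Js[Y]$ increases to $J[Y]$ as $L\to\infty$.
\end{proposition}

\begin{proof}
Fix $t\in(0,L\Omega]$ and put $\delta=|\Ex e^{itY}-e^{-t^2/2}|$. Choose a phase so that $T(x)=\cos(tx+\vartheta)$ satisfies $\Ex T(Y)-\Ex T(Z)=\delta$. The function $P=\log\varphi+\delta T-\log\Ex e^{\delta T(Z)}$ is admissible at frequency $t/L$. Hoeffding's lemma gives $\log\Ex e^{\delta T(Z)}\le\delta\,\Ex T(Z)+\delta^2/2$, so $\Ex P(Y)\ge-\eta+\delta^2/2$. If $\Js[Y]=0$, then the characteristic functions of $Y$ and $Z$ agree near zero. Hence all their moments agree and $Y$ is Gaussian. The converse follows from $\Js\le J$.

The spaces $\U_\omega$ increase with $L$, and hence so does $\Js$. For large $L$ let $Y_L^\ast$ be the surrogate at frequency $L^{-1/2}$. By~\eqref{eqReplace}, its characteristic function agrees with that of $Y$ at the points $jL^{-1/2}$ with $|j|\le L$. Both characteristic functions are $1$-Lipschitz, so $Y_L^\ast\to Y$ weakly. Since $H[Y]\le\Hs[Y]\le H[Y_L^\ast]$, the claim follows from (E4).
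\end{proof}

We come to the main result. The idea is that a surrogate of frequency $\omega$ sees the source $S_j$ only at frequency $|a_j|\omega$. We may therefore replace each source by its own surrogate at that frequency, and apply the classical inequality to the replacements.

\begin{theorem}\label{thmEPI}
Let $S_1,\dots,S_p$ be independent with laws in $\M$, and let $a\in\R^p$ be a unit vector. Then
\begin{equation}\label{eqEPI}
 e^{2\Hs[a^\top S]}\ge\sum_{j=1}^pa_j^2\,e^{2\Hs[S_j]},
\end{equation}
and consequently
\begin{equation}\label{eqLinear}
 \Js[a^\top S]\le\sum_{j=1}^pa_j^2\,\Js[S_j].
\end{equation}
If $a$ has at least two non-zero entries, then equality holds in either inequality if and only if every $S_j$ with $a_j\ne0$ is Gaussian.
\end{theorem}

\begin{proof}
We may assume that all $a_j$ are non-zero and that $p\ge2$. Let $(\omega,P)$ be optimal for $a^\top S$. Let $S_j^\ast$ be the surrogate of $S_j$ at frequency $|a_j|\omega$, as in Lemma~\ref{lemReplace}, with all $2p$ variables independent.

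For each $y\in\R$, the function $x\mapsto P(a_jx+y)$ is bounded above and belongs to $\U_{|a_j|\omega}$ by~\eqref{eqInvariance}. So~\eqref{eqReplace} gives
\[
 \Ex P(a_jS_j+y)\le\Ex P(a_jS_j^\ast+y).
\]
Conditioning on the other summands, we can replace the sources one at a time. Together with (E1) this yields
\[
 \Hs[a^\top S]=-\Ex P(a^\top S)\ge-\Ex P(a^\top S^\ast)\ge H[a^\top S^\ast].
\]
By (E2), Lemma~\ref{lemReplace} and the fact that $|a_j|\omega\le\Omega$,
\[
 e^{2H[a^\top S^\ast]}\ge\sum_ja_j^2e^{2H[S_j^\ast]}
 =\sum_ja_j^2e^{2h_{|a_j|\omega}[S_j]}\ge\sum_ja_j^2e^{2\Hs[S_j]}.
\]
This proves~\eqref{eqEPI}. Concavity of the logarithm gives~\eqref{eqLinear}, and shows that equality in~\eqref{eqLinear} implies equality in~\eqref{eqEPI}.

If~\eqref{eqEPI} is an equality, then so are both inequalities in the last display. By (E2) each $S_j^\ast$ is standard Gaussian, and so $\Hs[S_j]=H[S_j^\ast]=\eta$. Proposition~\ref{propFaithful} then shows that $S_j$ is Gaussian. The converse is immediate.
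\end{proof}

The gap in~\eqref{eqLinear} can be bounded below independently of the dimension. We measure how mixed a vector $a\ne0$ is by $\iota(a)=1-\max_ja_j^2/|a|^2$.

\begin{proposition}\label{propStable}
Let $\mathcal S\subset\M$ be weakly compact. Let $\mathcal K$ be the weak closure of the laws of $a^\top S$, over all $p$, all unit vectors $a$ and all independent sources with laws in $\mathcal S$. Then $\mathcal K$ is a compact subset of $\M$. For every $\delta>0$ there is a $\gamma>0$, depending only on $\mathcal S$, $\delta$, $L$ and $\Omega$, such that
\[
 \iota(a)\ge\delta\ \text{ and }\ \sum_ja_j^2\Js[S_j]\ge\delta
 \quad\Longrightarrow\quad
 \Js[a^\top S]\le\sum_ja_j^2\Js[S_j]-\gamma.
\]
\end{proposition}

\begin{proof}
As $\mathcal S$ is a compact set of standardised laws, $x^2$ is uniformly integrable over it. Split each source into a bounded centred part and a centred part of small variance. The mixture of the bounded parts has bounded fourth moment, and the mixture of the other parts has small variance. So the variables $(a^\top S)^2$ are uniformly integrable, and $\mathcal K$ is a compact set of standardised laws. Consider a convergent sequence of mixtures. If the largest coefficient tends to zero, the limit is Gaussian by Lindeberg's theorem. Otherwise, passing to a subsequence, the limit has a non-zero multiple of a variable with law in $\mathcal S$ as an independent summand. In both cases it lies in $\M$.

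Suppose that the implication fails for some $\delta\le1/3$, along a sequence with $\gamma\to0$. Since $\iota(a)\ge\delta$, we can split the sources into two groups and write $a^\top S=sU+tV$, where $U$ and $V$ are independent with laws in $\mathcal K$, $s^2+t^2=1$ and $s^2,t^2\ge\delta$. By~\eqref{eqLinear},
\[
 \Js[sU+tV]\le s^2\Js[U]+t^2\Js[V]\le\sum_ja_j^2\Js[S_j].
\]
Pass to a subsequence along which $s$, $t$ and the two laws converge. By Proposition~\ref{propContinuity}, the first inequality becomes an equality in the limit, with both sides at least $\delta$. This contradicts the equality case of Theorem~\ref{thmEPI}.
\end{proof}

\subsection{Consistency and rates}

\begin{theorem}\label{thmConsistent}
Suppose that Assumption~\ref{assModel} holds with $p$ fixed. Almost surely, the estimators exist for large $n$ and have the following properties.
\begin{enumerate}
\item[(a)] If $r$ sources are non-Gaussian, then the first $r$ gain vectors of the deflation estimator approach the set of tuples $(\pm e_{j_1},\dots,\pm e_{j_r})$, where $j_1,\dots,j_r$ list the non-Gaussian sources in some order.
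\item[(b)] If at most one source is Gaussian, then the gain matrices of the parallel and likelihood estimators approach the set of signed permutation matrices.
\end{enumerate}
\end{theorem}

\begin{proof}
Almost surely the empirical law of the sources converges weakly, $\bar S\to0$ and $\hat\Sigma\to\Id$. On this event, for any unit vectors $b_n\to b$, the standardised empirical law of $b_n^\top S$ converges weakly to the law of $b^\top S$. By Proposition~\ref{propContinuity} and compactness of the sphere,
\begin{equation}\label{eqUniform}
 \sup_{|b|=1}\bigl|\hat J_n(b)-\Js[b^\top S]\bigr|\longrightarrow0,
\end{equation}
and the limit is continuous in $b$. For large $n$ the fitted pairs lie in one bounded set, by Lemma~\ref{lemCompact}. Thus $\hat J_n$ is continuous and the maximisers exist. Their limit points maximise the population criteria, so it suffices to study those.

For (a), Theorem~\ref{thmEPI} and Proposition~\ref{propFaithful} show that $\Js[b^\top S]$ is maximal only at vectors $\pm e_j$ with $S_j$ non-Gaussian, provided that $r\ge1$. Along a subsequence on which the earlier gain vectors converge, the feasible set for the next one converges to the unit sphere of the remaining coordinates. The claim follows by induction.

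For (b) we combine~\eqref{eqEPI} with Hadamard's inequality, a device known for other superadditive contrasts \citep{pham}. Let $B$ have unit rows $b_k^\top$, and let $\Lambda$ be diagonal with entries $e^{\Hs[S_j]}$. Then
\[
 \log|\det B|-\sum_k\Hs[b_k^\top S]
 \le\log|\det B|-\sum_k\log|\Lambda b_k|
 \le-\sum_j\Hs[S_j].
\]
Signed permutation matrices attain this bound. Conversely, equality requires $B$ to be invertible and~\eqref{eqEPI} to be an equality for every row. As at most one source is Gaussian, each row then has a single non-zero entry. The parallel criterion is the restriction of this criterion to orthogonal matrices.
\end{proof}

\begin{remark}\label{remDiscrete}
The proof uses only weak convergence of the empirical law and convergence of its first two moments. This allows discrete sources to be covered as well. Add independent isotropic Gaussian noise of a fixed variance to the whitened data, and whiten again. In the limit this is an ICA model with the same source directions and with sources in $\M$, and a source that was non-Gaussian remains so. With this modification, the conclusions of Theorem~\ref{thmConsistent} hold in probability for all sources of finite positive variance.
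\end{remark}

The usual asymptotic theory of fastICA assumes that $\Ex G''(S_k)\ne\Ex S_kG'(S_k)$ \citep{hyv99}. For the fitted nonlinearity this condition holds automatically, with an explicit margin. Put $\lambda_k=e^{2\Js[S_k]}-1$, which is positive unless $S_k$ is Gaussian.

\begin{lemma}\label{lemCurvature}
If $\Ex|S_k|^q<\infty$ and $(\omega,P)$ is optimal for $S_k$, then
\[
 \Ex P''(S_k)-\Ex S_kP'(S_k)\le-\lambda_k.
\]
\end{lemma}

\begin{proof}
The function $P''$ lies in $\U_\omega$. It is bounded if $\omega>0$, and is a polynomial of lower degree than $P$ if $\omega=0$. So~\eqref{eqReplace} applies to $\pm P''$. Integration by parts and (E3) give
\[
 \Ex P''(S_k)=\int e^PP''=-\int e^P(P')^2\le-e^{2\Js[S_k]}.
\]
For $0<s\le1$, the function $\log s+P(sx)$ is admissible at frequency $s\omega$. Thus $\log s+\Ex P(sS_k)$ is maximal at $s=1$, and its derivative there, $1+\Ex S_kP'(S_k)$, is non-negative. The two bounds together give the result.
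\end{proof}

\begin{theorem}\label{thmRate}
Suppose in addition that the sources have finite moments of order $2q$, which is $8$ for the family~\eqref{eqFamily}. Then the distances to the limiting sets in Theorem~\ref{thmConsistent} are $O_P(n^{-1/2})$.
\end{theorem}

\begin{proof}
Fix $k$, and consider vectors $\theta\in\R^p$ whose $k$th entry is zero. Let $y(\theta)$ be the standardised sample of $(e_k+\theta)^\top S$, and put $F_n(\theta,P)=n^{-1}\sum_iP(y_i(\theta))$. Then $\hat J_n(e_k+\theta)-\eta$ is the maximum of $F_n(\theta,P)$ over admissible pairs with $\omega\in\Omega_n$. By Proposition~\ref{propContinuity}, for small $|\theta|$ and large $n$ the maximising pairs lie in any prescribed compact neighbourhood of the optimal pairs for $S_k$.

Write $y=y(0)$, and let $\cov$ denote sample covariance. For $l\ne k$,
\[
 \partial_{\theta_l}F_n(0,P)=\hat\Sigma_{kk}^{-1/2}
 \Bigl(\cov\bigl(P'(y),S_l\bigr)-\cov(y,S_l)\,\frac1n\sum_iy_iP'(y_i)\Bigr).
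\]
Conditionally on the sample of $S_k$, the variable $\cov(g(y),S_l)$ has mean zero and variance at most $n^{-2}\sum_ig(y_i)^2$. Apply this to $g=u_{0,j}'$ and $g=\partial_\omega u_{\omega,j}'$, use~\eqref{eqBounds}, and integrate over $\omega$. We obtain $\sup_\omega|\cov(u_{\omega,j}'(y),S_l)|=O_P(n^{-1/2})$ for each $j$. Hence the supremum $R_n$ of $|\nabla_\theta F_n(0,P)|$ over the neighbourhood is $O_P(n^{-1/2})$.

The Hessian of $F_n$ in $\theta$ is an average of terms that are continuous in $(\theta,\omega,P,\bar S,\hat\Sigma)$ and bounded by $C(1+|S^{(i)}|)^q$. By the uniform law of large numbers it converges uniformly to a continuous limit. At $\theta=0$ this limit is $\bigl(\Ex P''(S_k)-\Ex S_kP'(S_k)\bigr)\Id$.

Now expand $F_n$ to second order, using the pair fitted at $0$ for a lower bound and the pair fitted at $\theta$ for an upper bound. By Lemma~\ref{lemCurvature}, for every $\varepsilon>0$ there is a fixed neighbourhood of $\theta=0$ on which, with probability tending to one,
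\begin{equation}\label{eqLocal}
 -R_n|\theta|-C|\theta|^2\le\hat J_n(e_k+\theta)-\hat J_n(e_k)
 \le R_n|\theta|-\tfrac12(\lambda_k-\varepsilon)|\theta|^2.
\end{equation}

There are finitely many possible limits in Theorem~\ref{thmConsistent}, and we treat each separately. For deflation, suppose that the earlier gain vectors converge at rate $n^{-1/2}$ and that the present one is proportional to $e_k+\hat\theta$. There is then a feasible direction $e_k+\theta$ with $\theta=O_P(n^{-1/2})$. Comparing the two by~\eqref{eqLocal} gives $\frac14\lambda_k|\hat\theta|^2\le R_n|\hat\theta|+O_P(n^{-1})$, so $\hat\theta=O_P(n^{-1/2})$.

For the other estimators, relabel the rows so that they are proportional to the rows of $\Id+\Theta$, where $\Theta=(\theta_{kl})$ has zero diagonal. Up to a term independent of $\Theta$,
\[
 \log|\det W|=\log\det(\Id+\Theta)-\frac12\sum_k\log\bigl((\Id+\Theta)\hat\Sigma(\Id+\Theta)^\top\bigr)_{kk}.
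\]
For $\Theta=o_P(1)$ this differs from its value at $0$ by $-\frac12\sum_{k<l}(\theta_{kl}+\theta_{lk})^2+O_P(n^{-1/2})|\Theta|+o_P(|\Theta|^2)$. Adding~\eqref{eqLocal} over the rows, the likelihood criterion exceeds its value at $0$ by at most
\[
 O_P(n^{-1/2})|\Theta|+\varepsilon|\Theta|^2
 -\frac12\sum_{k<l}\Bigl((\theta_{kl}+\theta_{lk})^2+\lambda_k\theta_{kl}^2+\lambda_l\theta_{lk}^2\Bigr).
\]
The sum is a positive definite quadratic form, because $\lambda_k+\lambda_l>0$. Taking $\varepsilon$ small gives the rate for the likelihood estimator. The parallel estimator maximises the same criterion over a set containing the gain matrix $\hat\Sigma^{-1/2}$. There $\Theta=O_P(n^{-1/2})$, and the criterion is within $O_P(n^{-1})$ of its value at $0$. The same rate follows.
\end{proof}

Finally we let the dimension grow. Roughly speaking, the method needs no more data than whitening does.

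\begin{theorem}\label{thmHigh}
Let $\mathcal S\subset\M$ be weakly compact, for example finite, and let $\delta>0$. Suppose that Assumption~\ref{assModel} holds with $p=o(n)$ and all source laws in $\mathcal S$, and that $\hat\Sigma-\Id$ tends to zero in operator norm in probability.
\begin{enumerate}
\item[(a)] If $\max_j\Js[S_j]\ge\delta$, then the first deflation gain vector satisfies $\iota(\hat b_1)\to0$ in probability.
\item[(b)] If $\min_j\Js[S_j]\ge\delta$, then the parallel gain vectors satisfy $p^{-1}\sum_k\iota(\hat b_k)\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $\cos(tx)-1$ and $\sin(tx)$ are $|t|$-Lipschitz and vanish at zero. With independent random signs $\varepsilon_i$, symmetrisation and the contraction principle \citep[Lemma~6.3 and Theorem~4.12]{lt} give
\[
 \Ex\sup_{|b|=1}\Bigl|\frac1n\sum_{i=1}^ne^{\mathrm it\,b^\top S^{(i)}}-\Ex e^{\mathrm it\,b^\top S}\Bigr|
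 \le\frac{C|t|}{n}\,\Ex\Bigl|\sum_{i=1}^n\varepsilon_iS^{(i)}\Bigr|\le C|t|\sqrt{p/n}.
\]
Also $\Ex|\bar S|^2=p/n$. So every subsequence has a further subsequence along which, almost surely, $|\bar S|\to0$, $\|\hat\Sigma-\Id\|\to0$ and the supremum tends to zero for all rational $t$. For any unit vectors $b_n$, the standardised empirical law of $b_n^\top S$ then has the same subsequential limits as its true law. These limits lie in the compact set $\mathcal K\subset\M$ of Proposition~\ref{propStable}. By Proposition~\ref{propContinuity}, the convergence~\eqref{eqUniform} holds in probability. As before, the maximisers exist with probability tending to one.

For (a), let $a=\hat b_1/|\hat b_1|$. By~\eqref{eqUniform} and~\eqref{eqLinear},
\[
 \max_j\Js[S_j]-o_P(1)\le\Js[a^\top S]\le\sum_ja_j^2\Js[S_j]\le\max_j\Js[S_j],
\]
where $a$ is treated as fixed inside $\Js$. Proposition~\ref{propStable} gives $\iota(a)\to0$ in probability.

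For (b), the feasible gain matrices are $O\hat\Sigma^{-1/2}$ with $O$ orthogonal. Their rows $b_k$ are uniformly within $o_P(1)$ of the rows $o_k$ of $O$. Let $\Delta(a)\ge0$ be the gap in~\eqref{eqLinear}. Since $\Js$ is uniformly continuous on $\mathcal K$, we have, uniformly in $O$,
\[
 \frac1p\sum_k\hat J_n(b_k)=\frac1p\sum_j\Js[S_j]-\frac1p\sum_k\Delta(o_k)+o_P(1).
\]
Comparison with $O=\Id$ shows that $p^{-1}\sum_k\Delta(o_k)=o_P(1)$ at the maximiser. By Proposition~\ref{propStable}, for each $\varepsilon>0$ the proportion of rows with $\iota(o_k)\ge\varepsilon$ tends to zero in probability.
\end{proof}

When $p=o(n)$, the hypothesis on $\hat\Sigma$ holds for instance if the sources have uniformly bounded fourth moments \citep{tikhomirov}.

\section{Why Fixed Surrogates Fail}\label{secFixed}

We now show that the failure observed by \citet{isv} cannot be avoided by a better choice of fixed nonlinearities. Let $G_1,\dots,G_I$ be measurable functions of at most polynomial growth. Let $\U\subset L^2(\varphi)$ be their span together with the quadratics, and assume that $\dim\U>3$.

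Call a variable $Y$ with finite moments of all orders \emph{invisible} if $\Ex G(Y)=\Ex G(Z)$ for all $G\in\U$. Any contrast computed from these averages gives an invisible variable the same score as a Gaussian. Fix $\rho\in(0,1)$, and call $Y$ \emph{banded} if its density is $\rho^{-1}\varphi\,1_E$ for a finite union of intervals $E$. A standardised banded variable has negentropy $\log(1/\rho)$, which we can make as large as we like. Write $\He_k$ for the Hermite polynomials.

\begin{theorem}\label{thmFixed}
Invisible banded variables exist. Let $a,b>0$ with $a^2+b^2=1$.
\begin{enumerate}
\item[(a)] Suppose that $\U=\operatorname{span}\{1,\He_k:k\in N\}$, where the positive integers outside $N$ are closed under addition. Then every standardised mixture of independent invisible variables is invisible.
\item[(b)] In every other case there are independent invisible $S_1$ and $S_2$ such that $aS_1+bS_2$ is not invisible. Here $S_1$ is banded. The variable $S_2$ is banded if $\U$ is spanned by Hermite polynomials, and Gaussian otherwise.
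\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mathcal V\subset L^2(\varphi)$ be a finite-dimensional space containing the constants, and let $T\in L^2(\varphi)\setminus\mathcal V$. We claim that some banded variable has the Gaussian expectation for every function in $\mathcal V$, but not for $T$.

Step functions are dense in $L^2(\varphi)$, so one of them, $u$, is orthogonal to $\mathcal V$ and not to $T$. For small $\varepsilon>0$ the step function $v=\rho(1+\varepsilon u)$ takes values in $[0,1]$. \citet{sw} proved that, given finitely many finite non-atomic measures on an interval and a number $s\in[0,1]$, some finite union of subintervals carries the fraction $s$ of each measure. Apply this on each interval where $v$ is constant, with $s$ the value of $v$, to the positive and negative parts of $G\varphi$, where $G$ runs over $T$ and a basis of $\mathcal V$. The union $E$ of the resulting sets satisfies $\int_EG\varphi=\int vG\varphi$ for all these $G$. This proves the claim, and $\mathcal V=\U$ gives the first assertion.

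The Mehler operator $(M_aG)(x)=\Ex G(ax+bZ)$ is self-adjoint on $L^2(\varphi)$, with simple eigenvalues $a^k$ and eigenfunctions $\He_k$. Any finite-dimensional invariant subspace is therefore spanned by Hermite polynomials. If $\U$ is not of this form, then $T=M_aG\notin\U$ for some $G\in\U$. The claim provides an invisible banded $S_1$ with
\[
 \Ex G(aS_1+bZ)=\Ex T(S_1)\ne\Ex T(Z)=\Ex G(Z).
\]

Now let $\U=\operatorname{span}\{1,\He_k:k\in N\}$. For independent $S_1$ and $S_2$, the addition formula gives
\[
 \Ex\He_k(aS_1+bS_2)=\sum_{j=0}^k\binom kja^jb^{k-j}\,\Ex\He_j(S_1)\,\Ex\He_{k-j}(S_2).
\]
In case (a), if $k\in N$ then $j\in N$ or $k-j\in N$, so every term vanishes for invisible sources. This holds for any signs of $a$ and $b$, and extends to more sources by induction. Otherwise there are positive integers $i,j\notin N$ with $k=i+j\in N$. By the claim we can choose a banded $S_1$ such that, for $1\le l\le\max N$, the expectation $\Ex\He_l(S_1)$ is non-zero exactly when $l=i$. Choose $S_2$ in the same way for $j$. Both are invisible, and the sum has exactly one non-zero term.
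\end{proof}

The derivation of fastICA assumes that the $G_i$ grow at most quadratically \citep{hyv98,isv}. Then $\U$ contains no Hermite polynomial of degree above two, and case (b) holds with $S_2$ Gaussian. Moreover, $\Ex e^{tG(Z)}$ is finite for $G\in\U$ and small $|t|$, so the surrogate negentropy is positive for every standardised variable that is not invisible. Thus, \emph{for any such nonlinearities, there is a pattern of parallel bands whose direction is a global minimum of the surrogate negentropy, while a mixture scores strictly higher.} In particular, the sets $\Omega_n$ of Section~\ref{secMethod} cannot be replaced by one fixed finite set of positive frequencies.

Leaving the exponential families does not help as long as the model stays regular.

\begin{proposition}\label{propRegular}
Let $(e^{\ell_\xi})$ be a family of densities indexed by a compact subset of a Euclidean space. Assume that $\ell_\xi(x)$ and its first two derivatives in $\xi$ are jointly continuous and bounded by a polynomial in $|x|$. Assume that $\xi\mapsto\Ex\ell_\xi(Z)$ has a unique maximiser $\xi_0$, which is an interior point with negative definite Hessian. Put $Q[Y]=\max_\xi\Ex\ell_\xi(Y)$. Then there is a standardised non-Gaussian $S$ with a smooth positive density, independent of $Z$, such that
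\[
 Q\bigl[(S\pm Z)/\sqrt2\bigr]\ge Q[S]=Q[Z].
\]
\end{proposition}

\begin{proof}
Choose a non-zero smooth function $u$ with compact support that is orthogonal in $L^2(\varphi)$ to $1$, $x$, $x^2$, $\ell_{\xi_0}$, $M_{1/\sqrt2}\,\ell_{\xi_0}$ and the components of $\nabla_\xi\ell_{\xi_0}$. Let $S$ have density $\varphi(1+\varepsilon u)$. The function $\xi\mapsto\Ex\ell_\xi(S)$ is within $O(\varepsilon)$ of $\xi\mapsto\Ex\ell_\xi(Z)$ in the $C^2$ norm, and has the same value and gradient at $\xi_0$. For small $\varepsilon$ it is therefore maximal at $\xi_0$, and $Q[S]=Q[Z]$. Finally,
\[
 Q\bigl[(S\pm Z)/\sqrt2\bigr]\ge\Ex(M_{1/\sqrt2}\,\ell_{\xi_0})(S)=\Ex\ell_{\xi_0}(Z)=Q[Z].\qedhere
\]
\end{proof}

For the sources $(S,Z)$, a rotation by $45$ degrees thus has at least the expected log-likelihood of the truth. The family~\eqref{eqFamily} escapes this argument because the frequency is not identifiable when $\alpha=\beta=0$. With finitely many parameters, it leaves the Gaussian in infinitely many linearly independent directions.

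\section{Example}\label{secExample}

We consider a population version of the example of \citet{isv}, with equally spaced bands. Let $S_0$ be a standard Gaussian conditioned on $\cos(\nu S_0)\ge0$, let $\sigma^2$ be its variance, and put $S=S_0/\sigma$. The second source is an independent Gaussian $Z$.

As $\nu\to\infty$, the law of $S_0$ tends to the standard Gaussian, $\sigma\to1$, and the phase $\nu S_0$ modulo $2\pi$ becomes uniform on $[-\pi/2,\pi/2]$. The true negentropy of $S$ tends to $\log2\approx0.69$. However, $\Ex G(S)\to\Ex G(Z)$ for every continuous $G$ of polynomial growth, so the fastICA contrast of $S$ tends to zero.

Now take $L=1$ and $\Omega\ge\sigma\nu$. The density proportional to $\varphi(x)e^{\alpha\cos(\sigma\nu x)}$ belongs to the family~\eqref{eqFamily}, and it shows that
\[
 \liminf_{\nu\to\infty}\Js[S]\ge\frac{2\alpha}{\pi}-\log I_0(\alpha),
\]
where $I_0$ is the modified Bessel function. At $\alpha=1.7$ the right-hand side exceeds $0.45$. One sinusoid therefore captures about two thirds of the negentropy.

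In this example the population contrast has no false local maximum, whatever the bands and the value of $\Omega$. Let $Y_a=aS+\sqrt{1-a^2}\,Z$. For $0\le a<a'\le1$, the variable $Y_a$ has the law of a mixture of $Y_{a'}$ with an independent Gaussian. So~\eqref{eqLinear} gives $\Js[Y_a]\le(a/a')^2\Js[Y_{a'}]$. As $Y_{a'}$ is not Gaussian, the contrast increases strictly as the projection turns towards the source. The same argument applies with any number of Gaussian coordinates.

The choice of $\Omega$ still matters in finite samples. If it is held fixed as $\nu\to\infty$, then $\Js[S]$ remains positive but tends to zero, by Proposition~\ref{propContinuity}. It should be chosen to cover the finest structure of interest.

\section{Conclusions}\label{secConclusion}

A surrogate density does not have to resemble the true density in order to locate the sources. It is enough that its entropy obeys the entropy power inequality with the classical equality cases. No fixed finite set of nonlinearities achieves this, whereas a sine and a cosine with a fitted frequency do. This answers the question of \citet{isv} about other surrogate densities. It also settles their question about advance guarantees for the modified method, as far as its global optimum is concerned. Adding harmonics moves the contrast towards the true negentropy, and the estimators are consistent at every stage.

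Two questions remain open. \emph{From which starting points does alternating between the fit and the fastICA update reach a source?} We have not analysed this iteration or compared it numerically with existing methods. Secondly, \emph{does the likelihood estimator attain the efficiency bound of \citet{cb06} when the number of harmonics grows with the sample size?}

\begin{thebibliography}{99}

\bibitem[Cardoso(1998)]{cardoso}
J.-F. Cardoso. Blind signal separation: statistical principles. \emph{Proc. IEEE}, 86:2009--2025, 1998.

\bibitem[Carlen and Soffer(1991)]{cs}
E.~A. Carlen and A.~Soffer. Entropy production by block variable summation and central limit theorems. \emph{Comm. Math. Phys.}, 140:339--371, 1991.

\bibitem[Chen and Bickel(2005)]{cb05}
A.~Chen and P.~J. Bickel. Consistent independent component analysis and prewhitening. \emph{IEEE Trans. Signal Process.}, 53:3625--3632, 2005.

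\bibitem[Chen and Bickel(2006)]{cb06}
A.~Chen and P.~J. Bickel. Efficient independent component analysis. \emph{Ann. Statist.}, 34:2825--2855, 2006.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Donoho(1981)]{donoho}
D.~Donoho. On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, pages 565--608. Academic Press, 1981.

\bibitem[Erdogmus et~al.(2004)]{erdogmus}
D.~Erdogmus, K.~E. Hild, Y.~N. Rao and J.~C. Pr\'incipe. Minimax mutual information approach for independent component analysis. \emph{Neural Comput.}, 16:1235--1252, 2004.

\bibitem[Eriksson and Koivunen(2003)]{ek}
J.~Eriksson and V.~Koivunen. Characteristic-function-based independent component analysis. \emph{Signal Process.}, 83:2195--2208, 2003.

\bibitem[Gabetta et~al.(1995)]{gtw}
E.~Gabetta, G.~Toscani and B.~Wennberg. Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. \emph{J. Stat. Phys.}, 81:901--934, 1995.

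\bibitem[Huber(1985)]{huber}
P.~J. Huber. Projection pursuit. \emph{Ann. Statist.}, 13:435--475, 1985.

\bibitem[Hyv\"arinen(1998)]{hyv98}
A.~Hyv\"arinen. New approximations of differential entropy for independent component analysis and projection pursuit. In \emph{Advances in Neural Information Processing Systems 10}, pages 273--279, 1998.

\bibitem[Hyv\"arinen(1999)]{hyv99}
A.~Hyv\"arinen. Fast and robust fixed-point algorithms for independent component analysis. \emph{IEEE Trans. Neural Netw.}, 10:626--634, 1999.

\bibitem[Issoglio et~al.(2018)]{isv}
E.~Issoglio, P.~Smith and J.~Voss. On the estimation of entropy in the FastICA algorithm. arXiv:1805.10206, 2018.

\bibitem[Jha et~al.(2026)]{jbb}
A.~Jha, M.~Besserve and S.~Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.

\bibitem[Kagan et~al.(2014)]{kagan}
A.~M. Kagan, T.~Yu, A.~Barron and M.~Madiman. Contribution to the theory of Pitman estimators. \emph{J. Math. Sci.}, 199:202--214, 2014.

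\bibitem[Kumar et~al.(2024)]{kumar}
S.~Kumar, P.~Sarkar, P.~Bickel and D.~Bean. Nonparametric evaluation of noisy ICA solutions. arXiv:2401.08468, 2024.

\bibitem[Laplante et~al.(2026)]{lah}
F.~Laplante, C.~Ambroise and P.~Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

\bibitem[Learned-Miller and Fisher(2003)]{lm}
E.~G. Learned-Miller and J.~W. Fisher III. ICA using spacings estimates of entropy. \emph{J. Mach. Learn. Res.}, 4:1271--1295, 2003.

\bibitem[Ledoux and Talagrand(1991)]{lt}
M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Li and Adal\i(2010)]{li}
X.-L. Li and T.~Adal\i. Independent component analysis by entropy bound minimization. \emph{IEEE Trans. Signal Process.}, 58:5151--5164, 2010.

\bibitem[Pham(2000)]{pham}
D.-T. Pham. Blind separation of instantaneous mixture of sources based on order statistics. \emph{IEEE Trans. Signal Process.}, 48:363--375, 2000.

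\bibitem[Pham and Garat(1997)]{phamgarat}
D.-T. Pham and P.~Garat. Blind separation of mixture of independent sources through a quasi-maximum likelihood approach. \emph{IEEE Trans. Signal Process.}, 45:1712--1725, 1997.

\bibitem[Samworth and Yuan(2012)]{sy}
R.~J. Samworth and M.~Yuan. Independent component analysis via nonparametric maximum likelihood estimation. \emph{Ann. Statist.}, 40:2973--3002, 2012.

\bibitem[Stam(1959)]{stam}
A.~J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Inform. Control}, 2:101--112, 1959.

\bibitem[Stromquist and Woodall(1985)]{sw}
W.~Stromquist and D.~R. Woodall. Sets on which several measures agree. \emph{J. Math. Anal. Appl.}, 108:241--248, 1985.

\bibitem[Tikhomirov(2018)]{tikhomirov}
K.~Tikhomirov. Sample covariance matrices of heavy-tailed distributions. \emph{Int. Math. Res. Not.}, 2018:6254--6289, 2018.

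\bibitem[Watts and Manton(2026)]{watts}
D.~Watts and J.~H. Manton. FastICA with learned scores from the empirical characteristic function. arXiv:2604.22125, 2026.

\bibitem[Wei(2014)]{wei}
T.~Wei. A study of the fixed points and spurious solutions of the FastICA algorithm. arXiv:1408.6693, 2014.

\end{thebibliography}

\end{document}
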